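\documentclass[12pt]{article}
\usepackage{mathptmx,amsmath,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A Short Proof of the Identification Theorem for Fuzzy Regression
Discontinuity Designs with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caetano, Caetano and Escanciano (2026) show that a weighted average of
conditional local average treatment effects is identified in a fuzzy regression
discontinuity design exactly when each weighted covariate cell has a first-stage
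jump and is observed on both sides of the cutoff. We give a short, self-contained
proof. Sufficiency rests on a one-line identity. All the necessity claims follow
from one substitution, which adds a constant to the treatment effect and offsets
it in the untreated outcome. The proof covers arbitrary covariate distributions
and shows that the identified set is either a point or the real line. We also
give a direct proof of bias-corrected inference for the compliance-weighted
effect.
\end{abstract}

\section{Introduction}

A fuzzy Regression Discontinuity Design (RDD) with covariates has one local
average treatment effect (LATE) for each covariate cell. Averaging these effects
gives a weighted LATE (WLATE), and raises two questions: (i) which WLATEs do the
data determine, and (ii) by what formula? The main theorem of \citet{CCE26},
henceforth CCE, answers both. A WLATE is identified if and only if its weight
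lies on cells that have a nonzero first-stage discontinuity and are observed
arbitrarily near the cutoff on both sides. It is then a Wald ratio.

This paper proves that theorem by studying the adjusted outcome $Y_i-cX_i$, where
$Y_i$ is the outcome and $X_i$ the treatment. When $c$ is the LATE of a cell, the
mean of $Y_i-cX_i$ in that cell does not jump at the cutoff. If the data reveal a
jump in the mean of $X_i$, only one $c$ has this property. If they do not, then
the identity
\[
Y_i(0)+\beta_iX_i=\big(Y_i(0)-tX_i\big)+(\beta_i+t)X_i
\]
turns a model with treatment effects $\beta_i$ into an equally valid model with
effects $\beta_i+t$ and the same data. It makes no difference whether the jump is
absent or merely unobserved.

The simplification lies mainly in necessity. The proof in CCE, the only one we
know of, has three arguments for it: one for a zero first stage, one for a
failure of overlap, and one that passes from a single cell to a WLATE. They show
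that the equation linking the discontinuities leaves the LATE undetermined. To
conclude, one must still check that other values arise from models that satisfy
the assumptions and reproduce the whole distribution of the data. The
substitution above replaces the three arguments and supplies that check. Because
it acts on all deficient cells at once, it also works for continuous covariates,
where changing one cell cannot move an average.

The ingredients have antecedents. The Wald identity goes back to \citet{IA94} and
\citet{HTV01}, and our derivation is their argument in compressed form. The
variable $Y_i-cX_i$ underlies Anderson--Rubin inference for the RDD
\citep{FLM16,NR24}, and our handling of gaps in the support follows the latter
paper. Moving a parameter in a direction the data cannot detect is the usual
route to non-identification in instrumental variable models
\citep[e.g.,][]{ST06}. The passage between weights and ``instruments'' is that of
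CCE. \citet[Propositions 2.2--2.4]{CCE20} give earlier first-stage criteria for
multivalued treatments, and \citet{FH19} and \citet{PN19} identify particular
averages over covariates.

Section~\ref{sec:id} states the identification theorem. Section~\ref{sec:est} is
a separate complement on inference, and Section~\ref{sec:con} closes the paper.
The proofs are in Appendices~\ref{app:id} and~\ref{app:as}.

\section{Identification in RDD with Covariates}\label{sec:id}

\subsection{Model Setup}

We keep the notation of CCE. The running variable $Z_i$ has a continuous
distribution, the cutoff is $z_0$, and the covariate vector $W_i$ takes values in
$\mathcal W$. With potential treatments $X_i(z)\in\{0,1\}$, the observed
treatment and outcome are
\[
X_i=X_i(Z_i),\qquad Y_i=Y_i(0)+\beta_iX_i .
\]
Put $\Delta_i(e)=X_i(z_0+e)-X_i(z_0-e)$ and
$\Delta_i=\lim_{e\downarrow0}\Delta_i(e)$. For a variable $V_i$, write
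\begin{equation}\label{eq:delta}
m_V(z,w)=\E[V_i\mid Z_i=z,W_i=w],\qquad
\delta_V(w)=m_V(z_0^+,w)-m_V(z_0^-,w).
\end{equation}

\begin{assumption}[RDD with Covariates]\label{as:rdd}
(i) The function $m_{Y(0)}(\cdot,w)$ is continuous at $z_0$. (ii) For each $z$ in
a neighborhood of $z_0$, the pair $(\beta_i,X_i(z))$ is independent of $Z_i$
given $W_i$. (iii) $\beta_i$ is integrable. (iv) Within each cell, either
$\Delta_i\ge0$ a.s.\ or $\Delta_i\le0$ a.s.
\end{assumption}

Conditioning on a single value of $Z_i$ requires a choice of versions. A
\emph{model} therefore specifies the law of $W_i$, the law of $Z_i$ in each cell,
and the law of $(Y_i(0),\beta_i,X_i(\cdot))$ given $Z_i=z$, $W_i=w$ for every
$(z,w)$. As in CCE's proof, Assumption~\ref{as:rdd} applies to these conditional
laws, including those at $z_0$. A model is \emph{admissible} if it satisfies the
assumption and the limits in \eqref{eq:delta} exist and are finite for $X_i$ and
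$Y_i$. Admissible models are \emph{equivalent} if they share the law of $W_i$ and
the law of $(Y_i,X_i,Z_i)$ in each cell. A parameter is \emph{identified} if it
has the same value in all models equivalent to the true one.\footnote{For
discrete $W_i$, $\mathcal W$ is the set of atoms, and equivalence is equality of
the laws of $(Y_i,X_i,Z_i,W_i)$. In general we discard the null set of cells in
which (i) or (iii) fails or $Z_i$ has an atom at $z_0$. Equal joint laws give
equal cell laws for almost every $w$, which is all that parts (c) and (d) of
Theorem~\ref{thm:main} use. The joint law alone never identifies the effect in a
single null cell, since a constant can be added to $\beta_i$ there.}

The cells with overlap at the cutoff form the set
\[
\mathcal W_{z_0}=\big\{w:\ \Prob\big(0<s(Z_i-z_0)<\epsilon\mid W_i=w\big)>0
\text{ for all }\epsilon>0\text{ and }s=\pm1\big\}.
\]
CCE condition in the opposite order. The definitions agree at every atom of $W_i$
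by Bayes' rule, and this one remains meaningful for continuous covariates.

\subsection{Conditional LATEs and WLATEs}

Given weights $\omega\ge0$ with $\E[\omega(W_i)]=1$, the conditional LATE and the
WLATE are
\[
\beta(w)=\E[\beta_i\mid Z_i=z_0,W_i=w,\Delta_i\ne0],\qquad
\beta_\omega=\E[\omega(W_i)\beta(W_i)].
\]
If $\Delta_i=0$ a.s.\ given $Z_i=z_0$, $W_i=w$, the first formula needs a
convention, and we drop the condition $\Delta_i\neq0$. One may instead leave
$\beta(w)$ arbitrary in such cells, as CCE do; the proof is the same. Like CCE,
we take the moments that define a WLATE to be finite. Let
\[
\G=\{w\in\mathcal W_{z_0}:\ \delta_X(w)\ne0\}.
\]

\begin{theorem}[Identification; CCE, Theorem 2.1]\label{thm:main}
In every admissible model:
\begin{itemize}
\item[(a)] $\delta_Y(w)=\beta(w)\delta_X(w)$ for all $w\in\mathcal W$.
\item[(b)] $\beta(w)$ is identified iff $w\in\G$, and then
$\beta(w)=\delta_Y(w)/\delta_X(w)$.
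\item[(c)] $\beta_\omega$ is identified iff
$\Prob(\omega(W_i)>0,\,W_i\notin\G)=0$. For discrete $W_i$, this says that every
$w$ with $\omega(w)>0$ lies in $\G$.
\item[(d)] For every identified WLATE there is a measurable $b$, with
$b(W_i)\delta_X(W_i)\ge0$ a.s.\ and $\E[b(W_i)\delta_X(W_i)]>0$, such that
\begin{equation}\label{eq:wald}
\omega(W_i)=\frac{b(W_i)\delta_X(W_i)}{\E[b(W_i)\delta_X(W_i)]}\ \text{ a.s.},
\qquad
\beta_\omega=\frac{\E[b(W_i)\delta_Y(W_i)]}{\E[b(W_i)\delta_X(W_i)]}.
\end{equation}
Conversely, every $b$ with these two sign properties gives a WLATE satisfying
\eqref{eq:wald}. It is identified iff $W_i\in\mathcal W_{z_0}$ a.s.\ on
$\{b(W_i)\delta_X(W_i)>0\}$.
\end{itemize}
Moreover, when $\beta(w)$ or $\beta_\omega$ is not identified, it takes every
real value over the equivalent models.
\end{theorem}

The last sentence is a by-product of the proof. The overlap condition in (d) is
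implicit in CCE's statement. Their proof of the converse assumes that $\delta_X$
and $\delta_Y$ are identified wherever $b\delta_X>0$, which by (a) and (b) places
those cells in $\mathcal W_{z_0}$.

\subsection{Examples}

\begin{example}[A One-Sided Cell]\label{ex:one}
In cell $w$, let $Z_i$ be uniform on $(z_0-1,z_0)$, $X_i(z)=1\{z\ge z_0\}$,
$Y_i(0)=0$ and $\beta_i=t$. Then $\delta_X(w)=1$ and $\beta(w)=t$, but
$Y_i=X_i=0$ a.s.\ for every $t$.
\end{example}

\begin{example}[Compliance-Weighted LATE]
If $\Prob(\delta_X(W_i)\ne0)>0$, the choice $b=\delta_X$ gives CCE's
Compliance-Weighted LATE (CWLATE), denoted $\beta_{CW}$. It is identified iff
almost every cell with a nonzero first stage has overlap. One cell of positive
probability like that of Example~\ref{ex:one} makes it unidentified, so the
overlap condition in (d) cannot be dropped.
\end{example}

\section{Estimation of the CWLATE}\label{sec:est}

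CCE also establish robust bias-corrected (RBC) inference for $\beta_{CW}$. They
do so through some twenty lemmas, which cover other weights and polynomial orders
as well. Their theorem on the CWLATE has a direct proof once the correction of
\citet{CCT14} is written as a weighted sum of observations, in the manner of
\citet{AK18} and \citet{NR24}.

Let the sample be i.i.d., $z_0=0$, and $\mathcal W=\{w_1,\dots,w_m\}$, with cell
probabilities $\pi$ and sample frequencies $\hat\pi$. A \emph{half-cell}
$g=(j,\pm)$ consists of the observations with $W_i=w_j$ on one side of zero. Put
$V_i=(Y_i,X_i)'$ and $\mu_g=m_V(0^\pm,w_j)$, and stack the $\mu_g$ in $\mu$. Then
\[
\beta_{CW}=F(\mu,\pi)\equiv
\frac{\sum_j\pi_j\delta_X(w_j)\delta_Y(w_j)}{\sum_j\pi_j\delta_X^2(w_j)}.
\]

\paragraph{Bias-corrected estimator.}
In half-cell $g$, let $\hat\mu_g=\sum_{i\in g}l_iV_i$ be the local linear
intercept with kernel $k$ and bandwidth $h_n$. Let $\sum_{i\in g}q_iV_i$ be the
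coefficient on $Z_i^2$ in the local quadratic fit with bandwidth $b_n$. Define
\[
\kappa_g=\sum_{i\in g}l_iZ_i^2,\qquad a_i=l_i-\kappa_gq_i,\qquad
\tilde\mu_g=\sum_{i\in g}a_iV_i .
\]
Let $c$ and $\hat c$, with blocks $c_g$ and $\hat c_g$, be the gradient of $F$ in
$\mu$ at $(\mu,\pi)$ and at $(\hat\mu,\hat\pi)$. CCE's estimator is
\[
\hat\beta^{bc}_{CW}=F(\hat\mu,\hat\pi)+\hat c'(\tilde\mu-\hat\mu).
\]
The conditional variance of its linearization and the plug-in estimator of that
variance are\footnote{This is CCE's definition of the variance. Their expanded
formula prints the covariance term with a plus sign; the definition and their own
derivation give a minus sign.}
\[
\mathbf V=\sum_g\sum_{i\in g}a_i^2\,Var(c_g'V_i\mid Z_i,W_i),\qquad
\hat{\mathbf V}=\sum_g\sum_{i\in g}a_i^2\,[\hat c_g'(V_i-\hat\mu_g)]^2 .
\]

\begin{assumption}[Regularity]\label{as:reg}
(i) In each half-cell, the joint density of $(Z_i,W_i)$ has a limit
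$f_g\in(0,\infty)$ at zero, and $\partial_z^3m_V$ and $m_{Y^4}$ exist and are
bounded near zero. (ii) The kernel is continuous, symmetric, nonnegative,
compactly supported and not identically zero. (iii) Some $\delta_X(w_j)$ is
nonzero, and in some half-cell $Var(c_g'V_i\mid Z_i,W_i)$ is bounded away from
zero near the cutoff. (iv) With $\underline h=\min\{h_n,b_n\}$ and
$\bar h=\max\{h_n,b_n\}$, we have $\bar h\to0$, $n\underline h\to\infty$,
$nh_n^7\to0$ and $n\underline h^5\bar h^2\to0$.
\end{assumption}

These follow from CCE's conditions, with smoothness read up to the cutoff, apart
from two requirements that we make explicit. One is $b_n\to0$, which their bias
and variance lemmas assume. The other is the variance bound in (iii). Some such
bound is needed, since $Y_i=X_i$ gives $\mathbf V=0$.

\begin{theorem}[RBC Inference; CCE, Theorem 3.1]\label{thm:rbc}
Under Assumption~\ref{as:reg},
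\[
\mathbf V^{-1/2}(\hat\beta^{bc}_{CW}-\beta_{CW})\to_dN(0,1)
\qquad\text{and}\qquad \hat{\mathbf V}/\mathbf V\to_p1 .
\]
\end{theorem}

\section{Conclusions}\label{sec:con}

The two conditions in CCE's identification theorem express one requirement: the
data in a cell must reveal a jump in treatment. Where they do not, any multiple
of the treatment can be moved between the treatment effect and the untreated
outcome. This uses the fact that Assumption~\ref{as:rdd} places no known bounds
on potential outcomes. Under such bounds, the identified set would have to be
worked out separately.

\begin{thebibliography}{99}\small

\bibitem[Armstrong and Koles\'ar(2018)]{AK18}
Armstrong, T.~B. and Koles\'ar, M. (2018). Optimal inference in a class of
regression models. \emph{Econometrica}, 86(2):655--683.

\bibitem[Caetano et~al.(2020)]{CCE20}
Caetano, C., Caetano, G., and Escanciano, J.~C. (2020). Regression discontinuity
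design with multivalued treatments. arXiv:2007.00185.

\bibitem[Caetano et~al.(2026)]{CCE26}
Caetano, C., Caetano, G., and Escanciano, J.~C. (2026). Identification and
estimation in fuzzy regression discontinuity designs with covariates.
arXiv:2602.01417.

\bibitem[Calonico et~al.(2014)]{CCT14}
Calonico, S., Cattaneo, M.~D., and Titiunik, R. (2014). Robust nonparametric
confidence intervals for regression-discontinuity designs. \emph{Econometrica},
82(6):2295--2326.

\bibitem[Feir et~al.(2016)]{FLM16}
Feir, D., Lemieux, T., and Marmer, V. (2016). Weak identification in fuzzy
regression discontinuity designs. \emph{Journal of Business \& Economic
Statistics}, 34(2):185--196.

\bibitem[Fr\"olich and Huber(2019)]{FH19}
Fr\"olich, M. and Huber, M. (2019). Including covariates in the regression
discontinuity design. \emph{Journal of Business \& Economic Statistics},
37(4):736--748.

\bibitem[Hahn et~al.(2001)]{HTV01}
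Hahn, J., Todd, P., and van der Klaauw, W. (2001). Identification and estimation
of treatment effects with a regression-discontinuity design.
\emph{Econometrica}, 69(1):201--209.

\bibitem[Imbens and Angrist(1994)]{IA94}
Imbens, G.~W. and Angrist, J.~D. (1994). Identification and estimation of local
average treatment effects. \emph{Econometrica}, 62(2):467--475.

\bibitem[Noack and Rothe(2024)]{NR24}
Noack, C. and Rothe, C. (2024). Bias-aware inference in fuzzy regression
discontinuity designs. \emph{Econometrica}, 92(3):687--711. arXiv:1906.04631.

\bibitem[Peng and Ning(2019)]{PN19}
Peng, S. and Ning, Y. (2019). Regression discontinuity design under
self-selection. arXiv:1911.09248.

\bibitem[Severini and Tripathi(2006)]{ST06}
Severini, T.~A. and Tripathi, G. (2006). Some identification issues in
nonparametric linear models with endogenous regressors. \emph{Econometric
Theory}, 22(2):258--278.

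\end{thebibliography}

\appendix

\section{Identification Proof}\label{app:id}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Roman numerals refer to Assumption~\ref{as:rdd}.

\medskip\noindent\textbf{(a)}
Let $\E_w$ denote expectation given $Z_i=z_0$, $W_i=w$, and put $c=\beta(w)$.
Since $Y_i-cX_i=Y_i(0)+(\beta_i-c)X_i$,
\[
\delta_Y(w)-c\,\delta_X(w)
=\lim_{e\downarrow0}\E_w[(\beta_i-c)\Delta_i(e)]
=\pm\,\E_w[(\beta_i-c)1\{\Delta_i\ne0\}]=0 .
\]
The first equality uses (i) and (ii). The second uses dominated convergence,
(iii) and (iv). The third is the definition of $\beta(w)$.

\medskip\noindent\textbf{(b) and (c)}
\emph{Sufficiency.} Let $w\in\G$. For $V=X,Y$, the function $m_V(\cdot,w)$ of any
equivalent model agrees with the true one a.s.\ in the cell, and hence, by
overlap, along sequences tending to $z_0$ from each side. The models thus share
$\delta_Y(w)$ and $\delta_X(w)\ne0$, and by (a) they share
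$\beta(w)=\delta_Y(w)/\delta_X(w)$. They therefore share every WLATE whose weight
lies in $\G$.

\emph{Necessity.} For $w\notin\G$, let $S_w$ be the support of $Z_i$ in the cell,
with $z_0$ removed. Either $\delta_X(w)=0$ or $S_w$ approaches $z_0$ from at most
one side. So $m_X(z,w)$ has a limit $\lambda(w)$ as $z\to z_0$ within $S_w$; take
$\lambda(w)=0$ if $S_w$ does not approach $z_0$. In this cell, set $X_i^*=X_i$ if
$Z_i\in S_w$ and $X_i^*=\lambda(w)$ otherwise.\footnote{This is measurable in
$w$: for $z\neq z_0$, $z\in S_w$ iff $\Prob(|Z_i-z|<1/N\mid W_i=w)>0$ for all
integers $N\geq1$, and $\lambda(w)$ is $m_X(z_0^+,w)$, $m_X(z_0^-,w)$ or $0$
according to the sides from which $S_w$ approaches $z_0$.} Then $X_i^*=X_i$ a.s.,
and $m_{X^*}(\cdot,w)$ is continuous at $z_0$. Fix $t\in\mathbb R$ and, in every
cell outside $\G$, substitute
\[
\big(Y_i(0),\ \beta_i\big)\ \longmapsto\ \big(Y_i(0)-tX_i^*,\ \beta_i+t\big).
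\]
Continuity of $m_{X^*}$ preserves (i). Conditions (ii)--(iv) persist because
$\beta_i$ moves by a constant and $X_i(\cdot)$ is unchanged. The new outcome
$Y_i+t(X_i-X_i^*)$ equals $Y_i$ a.s., and its conditional mean has one-sided
limits. The new model is therefore equivalent to the true one. It adds $t$ to
$\beta(w)$ for every $w\notin\G$, and adds $t\,\E[\omega(W_i)1\{W_i\notin\G\}]$
to $\beta_\omega$. As $t$ is arbitrary, this proves necessity in (b) and (c), and
the last sentence of the theorem.

\medskip\noindent\textbf{(d)}
Given $b$, the first equation in \eqref{eq:wald} defines nonnegative weights with
mean one. Multiplying it by $\beta(W_i)$ and taking expectations gives the
second, by (a), and (c) gives the criterion for identification. Given an
identified WLATE, take $b=\omega/\delta_X$ on $\G$ and $b=0$ elsewhere; then
$b\delta_X=\omega$ a.s.\ by (c).
\end{proof}

\section{Asymptotic Theory}\label{app:as}

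\begin{proof}[Proof of Theorem~\ref{thm:rbc}]
Write $A\asymp B$ if $A/B$ and $B/A$ are both $O_p(1)$, let $\|\cdot\|$ be the
Euclidean norm, and put
\[
r_n=\max\{(nh_n)^{-1/2},\,h_n^2(nb_n^5)^{-1/2}\}=h_n^2(n\underline h^5)^{-1/2}.
\]

\emph{Weights.} Fix a right half-cell $g$; the left ones are mirror images. For
$u\in\{h_n,b_n\}$ and continuous $\phi$ of compact support, Chebyshev's
inequality gives $(nu)^{-1}\sum_{i\in g}\phi(Z_i/u)\to_pf_g\int_0^\infty\phi$.
The scaled Gram matrices thus have positive definite limits, and with probability
tending to one
\[
l_i=\frac{(kP_n)(Z_i/h_n)}{nh_n},\qquad q_i=\frac{(kQ_n)(Z_i/b_n)}{nb_n^3},
\]
where $P_n$ and $Q_n$ are polynomials of degree at most two with nonzero
probability limits. With $\nu_s=\int_0^\infty u^sk(u)\,du$, we also get
$\kappa_g/h_n^2\to_p(\nu_2^2-\nu_1\nu_3)/(\nu_0\nu_2-\nu_1^2)$, which is nonzero
by the strict Cauchy--Schwarz inequality. Hence $\|l\|\asymp(nh_n)^{-1/2}$ and
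$\|\kappa_gq\|\asymp h_n^2(nb_n^5)^{-1/2}$. We claim that
\begin{equation}\label{eq:a}
\|a\|\asymp r_n,\qquad
\max_{i\in g}|a_i|=O_p\big(r_n/\sqrt{n\underline h}\big),\qquad
\sum_{i\in g}|a_i||Z_i|^3=O_p(h_n^2\bar h)=o_p(r_n).
\end{equation}
The upper bounds follow from the formulas for $l_i$ and $q_i$ and from
$n\underline h^5\bar h^2\to0$. For the lower bound on $\|a\|$, it suffices to
treat subsequences on which $h_n/b_n$ converges in $[0,\infty]$. If the limit is
$0$ or $\infty$, one of $\|l\|$ and $\|\kappa_gq\|$ is negligible relative to the
other. Otherwise $r_n\asymp(nh_n)^{-1/2}$, and the bound follows from
Cauchy--Schwarz, because the $a_i$ sum to one and $O_p(nh_n)$ of them are
nonzero.

\emph{Expansion.} Let $\varepsilon_i=V_i-m_V(Z_i,W_i)$. By least squares algebra,
the weights $l_i$ map $(1,Z_i,Z_i^2)$ to $(1,0,\kappa_g)$ and the $q_i$ map it to
$(0,0,1)$, so the $a_i$ map it to $(1,0,0)$. Taylor's theorem for $m_V$ and
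\eqref{eq:a} give
\[
\hat\mu_g-\mu_g=O_p\big((nh_n)^{-1/2}+h_n^2\big),\qquad
\tilde\mu_g-\mu_g=\sum_{i\in g}a_i\varepsilon_i+o_p(r_n)=O_p(r_n).
\]
By Assumption~\ref{as:reg}(iv), $\|\hat\mu-\mu\|^2$ and $\|\hat\pi-\pi\|$ are
$o_p(r_n)$. Since $F$ is smooth near $(\mu,\pi)$, expanding it around the
estimate gives $\beta_{CW}=F(\hat\mu,\hat\pi)+\hat c'(\mu-\hat\mu)+o_p(r_n)$.
With $\xi_i=a_ic_g'\varepsilon_i$ for $i\in g$, and using $\hat c\to_pc$, we
obtain
\[
\hat\beta^{bc}_{CW}-\beta_{CW}=\hat c'(\tilde\mu-\mu)+o_p(r_n)
=\sum_i\xi_i+o_p(r_n).
\]

\emph{Limits.} Given all the $(Z_i,W_i)$, the $\xi_i$ are independent and
centered, with total variance $\mathbf V\asymp r_n^2$. Their fourth moments sum
to $O_p(r_n^2\max_ia_i^2)=o_p(\mathbf V^2)$. Lyapunov's theorem, applied
conditionally, yields the normal limit, and Chebyshev's inequality yields
$\|\xi\|^2/\mathbf V\to_p1$. Finally, $\hat{\mathbf V}=\|\hat\xi\|^2$ with
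$\hat\xi_i=a_i\hat c_g'(V_i-\hat\mu_g)$, and
\[
\hat\xi_i-\xi_i=a_i(\hat c_g-c_g)'\varepsilon_i
+a_i\hat c_g'\big(m_V(Z_i,W_i)-\hat\mu_g\big).
\]
Here $\sum_ia_i^2\|\varepsilon_i\|^2=O_p(r_n^2)$, and the last factor is $o_p(1)$
uniformly over the $i$ with $a_i\neq0$, since $\bar h\to0$. Thus
$\|\hat\xi-\xi\|=o_p(r_n)$, and $\hat{\mathbf V}/\mathbf V\to_p1$.
\end{proof}

\end{document}
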